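\documentclass{article}

\usepackage[english]{babel}
\usepackage{amssymb, amsmath, amsthm, cite}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\vH}{\vec H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\de}{\delta}
\newcommand{\lam}{\lambda}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\spann}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Analytic integrals of the sub-Riemannian geodesic flow on the free Carnot group with the growth vector $(2,3,5,8)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $G$ be the free Carnot group of rank 2 and step 4, $L$ its Lie algebra, and $H$ the normal sub-Riemannian Hamiltonian. We find all co-adjoint orbits in $L^*$ on which $\vH$ is Liouville integrable by functions real-analytic on the whole orbit. They are the orbits of dimension at most 2 and the rotationally symmetric ones. On every other orbit, an integral that is analytic near a point of the level $H=0$ depends functionally on $H$, and no level $H=\mathrm{const}>0$ carries a nonconstant rational integral.

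We deduce that $\vH$ has exactly 10 independent real-analytic integrals on $T^*G$, and at most 7 independent ones in involution. Its polynomial integrals on $L^*$, of all degrees, are generated by $H$ and the four Casimir functions.

The main step is a non-integrability criterion for a charged particle in a polynomial magnetic field of any degree on the plane. It is proved by following the adiabatic invariant to a separatrix in the complex domain.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this work is the first integrals of a dynamical system that appears in three forms.

\bigskip
{\em (1) Hamiltonian form.}
Let $L=\spann(X_1,\dots,X_8)$ be the Lie algebra whose nonzero brackets are
\begin{gather*}
[X_1,X_2]=X_3,\qquad [X_1,X_3]=X_4,\qquad [X_2,X_3]=X_5,\\
[X_1,X_4]=X_6,\qquad [X_1,X_5]=[X_2,X_4]=X_7,\qquad [X_2,X_5]=X_8,
\end{gather*}
and let $G$ be its Carnot group. Put $h_i(\lam)=\langle\lam,X_i\rangle$ for $\lam\in T^*G$. The normal geodesics of the sub-Riemannian structure with the orthonormal frame $X_1,X_2$ are the projections of solutions of
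$$
\dot\lam=\vH(\lam),\qquad H=\tfrac12(h_1^2+h_2^2).
$$

\bigskip
{\em (2) Lie--Poisson form.}
The functions $h_i$ obey a closed system on $L^*$, the vertical subsystem:
\begin{equation}\label{vert}
\begin{gathered}
\dot h_1=-h_2h_3,\qquad \dot h_2=h_1h_3,\qquad \dot h_3=h_1h_4+h_2h_5,\\
\dot h_4=h_1h_6+h_2h_7,\qquad \dot h_5=h_1h_7+h_2h_8,\qquad \dot h_6=\dot h_7=\dot h_8=0 .
\end{gathered}
\end{equation}
It preserves the co-adjoint orbits, which have dimension 0, 2 or 4, and the Casimir functions $h_6$, $h_7$, $h_8$ and
$$
C=h_5^2h_6-2h_4h_5h_7+h_4^2h_8-2h_3\Delta,\qquad \Delta=h_6h_8-h_7^2 .
$$

\bigskip
{\em (3) Magnetic form.}
On a 4-dimensional orbit, \eqref{vert} describes a charged particle on the plane:
\begin{equation}\label{mag}
\dot x=v,\qquad \dot v=B(x)\,v^\perp,\qquad v^\perp=(-v_2,v_1),
\end{equation}
where the magnetic field $B$ is a quadratic polynomial and $H=\frac12(v_1^2+v_2^2)$.

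\bigskip
The closest earlier results are these.
\begin{itemize}
\item
Sachkov~\cite{S} found 10 independent integrals of $\vH$ on $T^*G$, 7 of them in involution. He showed that the polynomial integrals of~\eqref{vert} of degree at most~3 are expressed through $H$ and the Casimir functions, and he conjectured non-integrability. He also asked for a description of all integrable cases.
\item
Bizyaev, Borisov, Kilin and Mamaev~\cite{BBKM} studied the Poincar\'e map numerically and exhibited particular cases with an additional integral.
\item
Kruglikov, Vollmer and Lukes-Gerakopoulos~\cite{KVL} proved, with computer assistance, that the missing commuting integral cannot be a polynomial of low degree in the momenta.
\item
Lokutsievskiy and Sachkov~\cite{LS} proved Liouville non-integrability for free Carnot groups of step 4 or greater. They use splitting of separatrices, a perturbative method that applies to orbits close to an integrable one.
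\end{itemize}

We decide analytic integrability on every orbit, with no smallness or genericity assumption, and we count the analytic integrals on $T^*G$.
\begin{itemize}
\item
A 4-dimensional orbit carries a real-analytic integral independent of $H$ if and only if $h_6=h_8$ and $h_7=0$ on it. On all other 4-dimensional orbits no such integral exists even near a single point of $\{H=0\}$, and no level $\{H=\mathrm{const}>0\}$ has a nonconstant rational integral (Theorem~\ref{th:orbits}).
\item
The numbers 10 and 7 of~\cite{S} are the largest possible for real-analytic integrals on any connected open subset of $T^*G$ that meets the zero section (Theorem~\ref{th:ten}). The description of polynomial integrals in~\cite{S} holds in all degrees (Theorem~\ref{th:poly}).
\end{itemize}
Our results on analytic integrals use analyticity at some point with $H=0$. They do not cover non-rational integrals that are analytic only for $H>0$. Unlike separatrix splitting, our method does not construct chaotic real trajectories.

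The paper is organized as follows.

In Sec.~\ref{sec:red} we recall the passage to system~\eqref{mag} and list the normal forms of $B$.

In Sec.~\ref{sec:maps} we prove two lemmas on the formal logarithm of an area-preserving map close to the identity.

In Sec.~\ref{sec:mag} we prove a non-integrability criterion for~\eqref{mag} with a polynomial $B$ of any degree (Theorem~\ref{th:mag}). An additional integral forces the adiabatic series of Kruskal~\cite{Kr} to converge. Convergence then spreads to a neighbourhood of the complex curve $B=0$, where the system is a slowly varying pendulum. There it contradicts the logarithmic change of the adiabatic invariant near the separatrix. For real trajectories this change is classical~\cite{CET,N2}. Detecting an exponentially small effect near a complex singularity is an idea of Lazutkin, see~\cite{GL}.

In Sec.~\ref{sec:orbits} we classify the integrable orbits, and in Sec.~\ref{sec:alg} we describe the integrals on $L^*$ and $T^*G$.

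In Sec.~\ref{sec:concl} we list some open questions.

\section{Reduction to a magnetic flow}\label{sec:red}

This reduction is known; see~\cite{BLP} for general metabelian nilpotent groups.

\subsection{Coordinates on $T^*G$}\label{subsec:coord}

In the symmetric model of~\cite[Theorem 2]{S} we have $G=\R^8$ and
$$
X_k=\frac{\partial}{\partial x_k}+\sum_{i=3}^8\alpha_i\Big(\frac{\partial}{\partial x_k}\Big)\frac{\partial}{\partial x_i},\qquad k=1,2.
$$
Here $\alpha_i$ are 1-forms on the plane $x=(x_1,x_2)$ with homogeneous polynomial coefficients, and
$$
d\alpha_i=m_i\,dx_1\wedge dx_2,\qquad (m_3,\dots,m_8)=(1,\,x_1,\,x_2,\,x_1^2/2,\,x_1x_2,\,x_2^2/2).
$$
Let $\psi_i$ be the momentum conjugate to $x_i$. As coordinates on $T^*G$ we take $x$, $v=(h_1,h_2)$, $x_3,\dots,x_8$ and $\psi=(\psi_3,\dots,\psi_8)$. Then $\vH$ is given by~\eqref{mag} with $B=h_3=\sum\psi_im_i(x)$, together with
\begin{equation}\label{ext}
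\dot x_i=\alpha_i(v),\qquad \dot\psi_i=0,\qquad i=3,\dots,8.
\end{equation}

\subsection{Co-adjoint orbits}

To a point $h\in L^*$ we attach the polynomial $B=\sum_{i=3}^8h_im_i$ and the map
$$
\Pi:\R^4\to L^*,\qquad \Pi(x,v)=\big(v_1,v_2,B(x),\partial_1B(x),\partial_2B(x),h_6,h_7,h_8\big).
$$
It takes solutions of~\eqref{mag} to solutions of~\eqref{vert}.

\begin{proposition}\label{prop:orbits}
Let the orbit $O$ of $h$ have dimension $4$. Then $\Pi:\R^4\to O$ is a bijection with a polynomial inverse, and after a motion of the plane
\begin{equation}\label{forms}
B=ax_1^2+bx_2^2+c\qquad\text{or}\qquad B=ax_1^2+bx_2,\qquad ab\ne0.
\end{equation}
The first form with $a=b$ occurs exactly when $h_6=h_8$, $h_7=0$.
\end{proposition}

\begin{proof}
The Hamiltonian fields of $h_1$ and $h_2$ generate the co-adjoint action. They are $\Pi$-related to $\partial_{x_1}+B\partial_{v_2}$ and $\partial_{x_2}-B\partial_{v_1}$, so $O$ is the image of an orbit of these two fields.

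If $B=B(x_1)$ in some Cartesian coordinates, then both fields preserve $v_2-\int B\,dx_1$, while $\Pi$ does not depend on $x_2$. Hence $\dim O\le2$. Every other polynomial of degree at most 2 has one of the forms~\eqref{forms}. For these, the brackets $\nabla B\cdot\partial_v$ and $\nabla(\partial_kB)\cdot\partial_v$ span the $v$-plane at each point, so $O=\Pi(\R^4)$. The point $x$ is a polynomial function of $\nabla B(x)$ in the first case, and of $\partial_1B(x)$, $B(x)$ in the second. Finally, $h_6,h_7,h_8$ are the entries of the Hessian of $B$.
\end{proof}

\section{Maps close to the identity}\label{sec:maps}

Let $U\subset\CC^2$ be a domain. By a \emph{near-identity family} on $U$ we mean a map $T_\eps(x)$, holomorphic in $(x,\eps)$ near $U\times\{0\}$, such that $T_0=\Id$ and $T_\eps$ preserves an area form $\omega_\eps$. The form is assumed holomorphic and nonvanishing near $U\times\{0\}$.

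The operator $\mathcal Tf=f\circ T_\eps$ is an automorphism of the algebra $\mathcal O(U)[[\eps]]$, equal to the identity modulo $\eps$. Its logarithm is therefore a derivation:
\begin{equation}\label{log}
\log T=V=\sum_{k\ge1}\frac{(-1)^{k-1}}k(\mathcal T-1)^k=\sum_{n\ge1}\eps^nV_n ,
\end{equation}
where $V_n$ are holomorphic vector fields on $U$. It is the only formal field that vanishes at $\eps=0$ and satisfies $\exp V=\mathcal T$. Formula~\eqref{log}, applied to forms, shows that $V$ preserves $\omega_\eps$. We say that $\log T$ \emph{converges somewhere} if $|V_n|\le M^n$ for all $n$ on a nonempty open set. Here and below $M$ denotes various constants.

The first lemma is an elementary case of the principle that analytic integrability implies convergence of normalization, cf.~\cite{Z}.

\begin{lemma}\label{lem:conv}
Let $F(x,\eps)$ be holomorphic near a point of $U\times\{0\}$, invariant under $T_\eps$, and not a function of $\eps$ alone. Then $\log T$ converges somewhere.
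\end{lemma}

\begin{proof}
After subtracting a polynomial in $\eps$ and dividing by a power of $\eps$, we may assume that $F(\cdot,0)$ is not constant. Near a regular point of $F(\cdot,0)$, choose a holomorphic function $t(x,\eps)$ with $\omega_\eps=dF\wedge dt$. Since $T_\eps$ preserves $F$ and $\omega_\eps$, it has the form $(F,t)\mapsto(F,t+f(F,\eps))$ with $f(F,0)=0$. So $\log T$ is the Taylor series of the holomorphic field $f(F,\eps)\,\partial_t$.
\end{proof}

A near-identity family always has an integral up to an error $e^{-c/|\eps|}$ on a simply connected domain~\cite{N1}. Convergence on one open set improves this error on every compact set.

\begin{lemma}\label{lem:super}
Let $U$ be simply connected, let $\log T$ converge somewhere, and let $dJ_0=\iota_{V_1}\omega_0$. For each compact $K\subset U$ there exist $\mu>0$ and, for all small $\eps\ne0$, holomorphic functions $J^\eps$ on $U$ such that, on $K$,
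$$
J^\eps=J_0+O(\eps),\qquad |J^\eps\circ T_\eps-J^\eps|\le\exp(-|\eps|^{-1-\mu}).
$$
\end{lemma}

\begin{proof}
We first estimate $V_n$ through iterates, as in discrete averaging~\cite{GV}. On a compact set $K_2\subset U$, the iterates $T_\eps^k$ with $k\le n$ are defined and uniformly bounded for $|\eps|\le1/(Mn)$. The components of $V_n$ are the coefficients of $\eps^n$ in the first $n$ terms of the logarithmic series~\eqref{log}, applied to the coordinates. The sum of these terms is $O(2^n)$. By the Cauchy inequality, $|V_n|\le(Mn)^n$ on $K_2$.

Let $|V_n|\le M^n$ on a ball $U_0\Subset U$, and let $K_1\subset U$ be compact. The three circles theorem along chains of balls gives a compact $K_2$ and $\vartheta\in(0,1)$ such that $\|f\|_{K_1}\le\|f\|_{U_0}^{1-\vartheta}\|f\|_{K_2}^{\vartheta}$ for all $f\in\mathcal O(U)$. Hence
$$
|V_n|\le(Mn^\vartheta)^n\quad\text{on }K_1.
$$

The formal 1-form $\iota_V\omega_\eps$ is closed, so it equals $\eps\,dJ$ with $J=\sum_{n\ge0}\eps^nJ_n$. We normalize $J_n$, $n\ge1$, to vanish at a fixed point. Then $VJ=0$, and thus $\mathcal TJ=J$. Choose $K_1$ so that every point of a neighbourhood of $K$ is joined to the fixed point by a path of bounded length in $K_1$. On this neighbourhood $|J_n|\le(Mn^\vartheta)^n$ for $n\ge1$.

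Put $J^{(n)}=\sum_{k\le n}\eps^kJ_k$ and $r_n=1/(2Mn^\vartheta)$. For $|\eps|\le r_n$ we have
$$
|J^{(n)}-J_0|\le|\eps|\sum_{k\ge1}Mk^\vartheta2^{1-k}=O(\eps).
$$
So, for large $n$, the function $J^{(n)}\circ T_\eps-J^{(n)}$ is bounded on $K\times\{|\eps|\le r_n\}$ uniformly in $n$. It is divisible by $\eps^{n+1}$. By the Schwarz lemma it is $O(e^{-n})$ for $|\eps|\le r_n/e$. It remains to take $J^\eps=J^{(n)}$ with $n=\lfloor(2eM|\eps|)^{-1/\vartheta}\rfloor$, and any positive $\mu<1/\vartheta-1$.
\end{proof}

\section{Non-integrability of polynomial magnetic flows}\label{sec:mag}

In this section $x,v\in\CC^2$ and $B\in\CC[x_1,x_2]$ has any degree. Put
$$
Z=\{x\in\CC^2\mid B(x)=0\},\qquad \Gamma=(\partial_1B)^2+(\partial_2B)^2 .
$$

\begin{theorem}\label{th:mag}
Suppose that
\begin{equation}\label{cond}
dB\wedge d\Gamma\ne0\quad\text{at some point of }Z.
\end{equation}
Let $x^*\in\CC^2$ be arbitrary, and let $F$ be an integral of~\eqref{mag} that is meromorphic near $(x^*,0)$. Then $dF\wedge dH\equiv0$.
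\end{theorem}

The point in~\eqref{cond} need not be real, so the theorem applies also to fields without real zeros. The proof occupies Subsecs.~\ref{subsec:R}--\ref{subsec:end}. Throughout it we assume, for a contradiction, that $dF\wedge dH\not\equiv0$.

Moving the point in~\eqref{cond} along $Z$, we get $\Gamma\ne0$ there. The statement is invariant under complex translations and rotations, and under multiplying $B$ and $v$ by a common nonzero constant. So we assume that the point in~\eqref{cond} is the origin and that $\nabla B(0)=(0,1)$. Moving $x^*$ slightly, we also assume $B(x^*)\ne0$.

\subsection{Return map outside $Z$}\label{subsec:R}

Write $v=\rho\,e(\theta)$, where $e(\theta)=(\cos\theta,\sin\theta)$. Then $\dot\rho=0$, $\dot\theta=B$, and
\begin{equation}\label{theta}
\frac{dx}{d\theta}=\frac{\rho\,e(\theta)}{B(x)} .
\end{equation}
Let $R_\rho$ be the shift along solutions from $\theta=0$ to $\theta=2\pi$. It is a near-identity family on $\CC^2\setminus Z$ with parameter $\rho$ and area form $B\,dx_1\wedge dx_2$. Two Picard iterations give
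\begin{equation}\label{drift}
R_\rho(x)=x-\pi\rho^2B^{-3}(\nabla B)^\perp+O(\rho^3).
\end{equation}
In particular, $W=\log R$ is not zero.

The next lemma spreads convergence by a polynomial inequality. This device was used by Ilyashenko and P\'erez-Marco~\cite{PM} in a space of parameters; we apply it in the plane of $x$.

\begin{lemma}\label{lem:W}
We have $W=\sum_{n\ge1}\rho^nB^{1-2n}P_n$, where $P_n$ are polynomial vector fields with $|P_n(x)|\le M^n$ for $|x|\le1$.
\end{lemma}

\begin{proof}
Iterate the integral form of~\eqref{theta}. The coefficient of $\rho^n$ in the operator $f\mapsto f\circ R_\rho$ is a linear combination, with constant coefficients, of $n$-fold products of the operators $B^{-1}\partial_1$, $B^{-1}\partial_2$. By~\eqref{log} the same is true for $W$. We have
$$
B^{-1}\partial_k(PB^{-m})=(B\,\partial_kP-mP\,\partial_kB)B^{-m-2}.
$$
Hence $W$ has the stated form, with $\deg P_n\le n\deg B$.

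Let $x(\theta)$ solve~\eqref{theta} with $x(0)=x$. Consider the map
$(x,\rho,\theta)\mapsto(x(\theta),\rho e(\theta))$ for $x$ near $x^*$, small $\rho$, and $\theta$ near $[0,2\pi]$. It is locally biholomorphic for $\rho\ne0$. The pullback of $F$ is meromorphic and independent of $\theta$; denote it by $\Phi(x,\rho)$. It is invariant under $R_\rho$. It is not a function of $\rho$ alone, because $dF\wedge dH\not\equiv0$. Near a generic point $(x,0)$, the product of $\Phi$ with a power of $\rho$ is holomorphic. By Lemma~\ref{lem:conv}, $|P_n|\le M^n$ on some ball $|x-x'|\le r'$. The Bernstein inequality
$$
|P(x)|\le\max(1,|x-x'|/r')^{\deg P}\max_{|y-x'|\le r'}|P(y)|
$$
now gives the bound for $|x|\le1$.
\end{proof}

\subsection{Pendulum coordinates near $Z$}

Near the origin write $\nabla B=\gamma\,e(\chi)^\perp$, with holomorphic functions $\gamma$, $\chi$ such that $\gamma(0)=1$, $\chi(0)=0$. Thus $\gamma^2=\Gamma$. The vector fields $\tau=e(\chi)$ and $\nu=\tau^\perp$ satisfy
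\begin{equation}\label{frame}
\tau B=0,\qquad \nu B=\gamma,\qquad \nu\chi=-\tau\gamma/\gamma .
\end{equation}
The last identity says that $\gamma\tau=(\partial_2B,-\partial_1B)$ is divergence free.

Define a function $s$ by $s(0)=0$, $\tau s=1$ on $Z$, and $\nu s=0$. Then $(s,B)$ are local coordinates. Let $\sigma(s)$ be the restriction of $(2\gamma)^{-1/2}$ to $Z$. By~\eqref{cond},
$$
\sigma(0)=1/\sqrt2,\qquad \sigma'(0)\ne0 .
$$
We consider only $|s|\le s_*$, where $s_*>0$ is small and fixed.

Put $\rho=\eps^2$ and $\ph=\theta-\chi(x)$, and take $\eps t$ as the new time. Regard $E=\cos\ph\,\tau+\sin\ph\,\nu$ as a vector field in $x$ with a parameter $\ph$. Then
\begin{gather*}
\dot x=\eps E,\qquad \dot\ph=p:=B/\eps-\eps E\chi,\\
\dot p=\gamma\sin\ph-\eps p\,E^\perp\chi-\eps^2E(E\chi).
\end{gather*}
At $\eps=0$ this is a pendulum. We measure its energy from the separatrix:
$$
z=\frac{p^2}{2\gamma}+\cos\ph-1,\qquad p=\sqrt{2\gamma}\,w,\qquad w=w(z,\ph)=\sqrt{z+1-\cos\ph}.
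$$
Below $\ph$ is real and $w$ is the principal branch of the root. Differentiation gives
$$
\frac{ds}{d\ph}=\frac{\eps\,Es}{p},\qquad
\frac{dz}{d\ph}=-\eps p\Big(\frac{E^\perp\chi}{\gamma}+\frac{E\gamma}{2\gamma^2}\Big)-\eps^2\frac{E(E\chi)}{\gamma}.
$$
The point $x$ is recovered from $s$ and from the equation $B=\eps w\sqrt{2\gamma}+\eps^2E\chi$. For bounded $w$ and small $\eps$, the implicit function theorem shows that $x$ is holomorphic in $(s,w,\eps)$, is $2\pi$-periodic in $\ph$, and lies on $Z$ when $\eps=0$. Using~\eqref{frame}, we obtain
\begin{equation}\label{slow}
\begin{aligned}
\frac{ds}{d\ph}&=\frac\eps w\big(\sigma(s)\cos\ph+O(\eps)\big),\\
\frac{dz}{d\ph}&=\eps w\big(-2\sigma'(s)\cos\ph+k(s)\sin\ph\big)+O(\eps^2).
\end{aligned}
\end{equation}
Here $k$ is a holomorphic function. The remainders are holomorphic in $(s,w,\eps)$, including at $w=0$, and their bounds are uniform for bounded $w$.

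Let $T_\eps$ be the shift along solutions of~\eqref{slow} from $\ph=0$ to $\ph=2\pi$, and let
$$
U=\{|s|<s_*\}\times\big(\CC\setminus(-\infty,0]\big),\qquad
j(z)=2\int_0^{2\pi}w(z,\ph)\cos\ph\,d\ph .
$$

\begin{lemma}\label{lem:T}
The map $T_\eps$ is a near-identity family on $U$ that satisfies the hypotheses of Lemma~\ref{lem:super}, with $J_0=\sigma(s)j(z)$.
\end{lemma}

\begin{proof}
On $U$ we have $z+1-\cos\ph\notin(-\infty,0]$, so $T_\eps$ is holomorphic near $U\times\{0\}$ and $T_0=\Id$. The flow preserves the volume $dx_1\wedge dx_2\wedge d\ph$. So $T_\eps$ preserves the flux form $\omega_\eps=\eps^{-1}p\,dx_1\wedge dx_2$ on the section $\ph=0$. At points of $Z$ we have $dx_1\wedge dx_2=\gamma^{-1}ds\wedge dB$. It follows that $\omega_\eps=ds\wedge dz+O(\eps)$. Integrating~\eqref{slow} over a period, we find
$$
V_1=\sigma j'\,\partial_s-\sigma'j\,\partial_z,\qquad \iota_{V_1}\omega_0=d(\sigma j).
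$$
By Lemma~\ref{lem:conv}, it remains to construct a local integral of $T_\eps$.

By Lemma~\ref{lem:W}, the series $W$ converges for $|x|\le1$ and $2M|\rho|<|B|^2$, and its sum is $O(\rho/B)$. The right side of~\eqref{theta} has the same bound. Let $|x|<1/2$ and $|\rho|<c_0|B(x)|^2$, with $c_0$ small. During time $2\pi$, the trajectories of $W$ and of~\eqref{theta} that start at $x$ have length $O(c_0|B(x)|)$, and $B=B(x)(1+O(c_0))$ on them. So $R_\rho(x)$ and the time-one map of $W$ are holomorphic in $\rho$ on this disc. Their Taylor series agree, so they coincide.

Put $\beta=B/\eps$ and fix a large real $\beta_*$. The field $W=\eps\sum\beta^{1-2n}P_n$ has components $Ws=O(\eps)$ and $W\beta=O(1/\beta_*)$. They are holomorphic in $(s,\beta,\eps)$ for $|s|<s_*$, $|\beta-\beta_*|<1$ and small $\eps$. The field preserves the form $\eps^{-2}B\,dx_1\wedge dx_2$, which is holomorphic and nonvanishing in these variables. Hence $W$ has a holomorphic Hamiltonian $I(s,\beta,\eps)$. Since $W\ne0$, it is not a function of $\eps$ alone. Trajectories of $W$ that start near $(0,\beta_*)$ stay in the domain of $I$ for unit time. So $I$ is invariant under $R_{\eps^2}$ near this point.

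In the variables $(s,\beta,\theta)$ the magnetic flow reads
$$
\dot s=\eps\,Es,\qquad\dot\beta=\gamma\sin(\theta-\chi),\qquad\dot\theta=\beta,
$$
and it is holomorphic at $\eps=0$. For $\eps=0$, the point $(0,\beta_*,0)$ lies on a closed trajectory, a rotation of the real pendulum $\ddot\theta=\sin\theta$. The sections $\theta=0$ and $\ph=0$ are both transversal to it at this point. Their return maps $R_{\eps^2}$ and $T_\eps$ are therefore conjugate by a holomorphic family of local biholomorphisms. The conjugacy takes $I$ to the required integral of $T_\eps$ near $(s,z)=(0,\beta_*^2/2)$.
\end{proof}

\subsection{Passage near the separatrix}

For $|\arg z|\le5\pi/6$, $|z|\le2/3$ and $|\ph|\le\pi$ we have $|w|^2\asymp|z|+\ph^2$. Put $\ell(t)=t\log(1/t)$. In this sector
\begin{equation}\label{jest}
\begin{gathered}
\int_0^{2\pi}\frac{d\ph}{|w|}=O\Big(\log\frac1{|z|}\Big),\qquad
j'(z)=\int_0^{2\pi}\frac{\cos\ph}w\,d\ph=O\Big(\log\frac1{|z|}\Big),\\
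j(z)=j(0)+O(\ell(|z|)),\qquad j''(z)=O(1/|z|),
\end{gathered}
\end{equation}
where $j(0)=-8\sqrt2/3\ne0$. As $z\to+0$, the substitution $\ph=t\sqrt z$ gives $zj''(z)\to-\frac12\int_\R(1+t^2/2)^{-3/2}dt=-\sqrt2$. Thus
\begin{equation}\label{jlog}
j'(2z)-j'(z)\to-\sqrt2\log2,\qquad z\to+0.
\end{equation}

We choose the argument of $\eps$ so that $z$ drifts in the imaginary direction:
\begin{equation}\label{epsdelta}
-\eps\,\sigma'(0)j(0)=i\de,\qquad \de\to+0 .
\end{equation}
Put
$$
\Lambda=\log(1/\de),\qquad S=\{z\mid |\arg z|\le3\pi/4,\ \de^{3/2}\le|z|\le1/2\}.
$$
For a solution of~\eqref{slow}, denote by $(s_n,z_n)$ its value at $\ph=2\pi n$. All $O$-estimates below are uniform in the initial data.

\begin{lemma}\label{lem:turn}
Let $|s_0|\le s_*/2$, and let $z_0$ and $z_0^\pm=z_0\mp\eps\sigma'(s_0)j(z_0)$ belong to $S$, for one choice of the sign. For small $\de$ the solution exists from $\ph=0$ to $\ph=\pm2\pi$, and
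\begin{align}
z_{\pm1}&=z_0^\pm+O(\de^2\Lambda),\label{z1}\\
s_{\pm1}&=s_0\pm\tfrac12\eps\,\sigma(s_0)\big(j'(z_0)+j'(z_{\pm1})\big)+O(\de^2\Lambda^2).\label{s1}
\end{align}
\end{lemma}

\begin{proof}
The two signs are treated alike; take the upper one. Put $w_0=w(z_0,\ph)$. Let $\tilde w=w_0$ on $[0,\pi]$ and $\tilde w=w(z_0^+,\ph)$ on $(\pi,2\pi]$. The jump of $\tilde w$ at $\pi$ is $O(\de)$. Consider an interval $[0,\ph_1]\subset[0,2\pi]$ on which
\begin{equation}\label{boot}
|s|\le s_*,\qquad |w^2/\tilde w^2-1|\le1/2 .
\end{equation}
There $w\ne0$ and $|\arg w^2|\le11\pi/12$, so~\eqref{slow} is regular. By~\eqref{slow} and~\eqref{jest},
$$
s-s_0=O(\de\Lambda),\qquad z-z_0=O(\de\ph).
$$
Since $|w+w_0|\ge\Re w_0\ge|w_0|\cos(3\pi/8)$, we get $w-w_0=O(\de/|w_0|)$. The integral of this bound is $O(\de\Lambda)$. Therefore
$$
z(\ph)=z_0+\eps\int_0^\ph w_0\big(-2\sigma'(s_0)\cos\ph+k(s_0)\sin\ph\big)\,d\ph+O(\de^2\Lambda).
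$$
At $\ph=2\pi$ the first two terms add up to $z_0^+$. Hence
$$
z-z_0^+=O\big(\de(2\pi-\ph)+\de^2\Lambda\big).
$$
For $t\ge0$, both $\de t$ and $\de^2\Lambda$ are $O\big(\de^{1/4}(\de^{3/2}+t^2)\big)$. So the two bounds on $z$ give $w^2/\tilde w^2-1=O(\de^{1/4})$. Thus~\eqref{boot} improves itself and holds on all of $[0,2\pi]$. This proves existence and~\eqref{z1}.

On $[0,\pi]$ we now know that $|w|\asymp|z_0|^{1/2}+\ph\ge\de^{3/4}$. The second equation in~\eqref{slow} then gives $z-z_0=O(\de(|z_0|+\ph^2))$, that is, $w=w_0(1+O(\de))$. The same argument from the other end gives $w=w(z_1,\ph)(1+O(\de))$ on $[\pi,2\pi]$. Inserting these relations and $s=s_0+O(\de\Lambda)$ into the first equation, we obtain~\eqref{s1}.
\end{proof}

For a small $r>0$, independent of $\de$, put
$$
D=\{\zeta\in\CC\mid|\zeta|<r,\ \Re\zeta>|\zeta|^{3/2}\},\qquad N=\lfloor4r/\de\rfloor .
$$

\begin{lemma}\label{lem:orbit}
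There is $r>0$ such that the following holds for small $\de$. Let $|s_0|\le\de^{4/5}$, and let either
\begin{itemize}
\item[$(a)$] $z_0\in2\de^{3/2}+D$ and $|n|\le N$, or
\item[$(b)$] $|z_0\mp i\de|\le\de/4$ and $0\le\pm n\le N$.
\end{itemize}
Then the solution exists from $\ph=0$ to $\ph=2\pi n$, and
\begin{equation}\label{rough}
|s_n|\le s_*/2,\qquad z_n\in S,\qquad |z_n-z_0-in\de|\le\tfrac14|z_0+in\de| .
\end{equation}
In case $(b)$, moreover,
\begin{equation}\label{J0}
J_0(s_n,z_n)=j(0)\sigma(s_0)+O(\de\Lambda^2).
\end{equation}
\end{lemma}

\begin{proof}
We treat $n\ge0$; negative $n$ are treated alike. Put $t_n=|z_0|+(n+1)\de\le6r$. We prove by induction that
\begin{equation}\label{ind}
|s_n|\le t_n^{3/4},\qquad |z_n-z_0-in\de|\le n\de\,t_n^{2/3}.
\end{equation}

First we check that~\eqref{ind} implies~\eqref{rough} when $r$ is small. In case $(a)$ we have $\Re z_0\ge\max(2\de^{3/2},\frac12|z_0|^{3/2})$. If $n\de\ge2|z_0|$, or if we are in case $(b)$, then $|z_0+in\de|\ge n\de/2$. In the remaining case $0<n\de<2|z_0|$, we have $n\de\,t_n^{2/3}\le6|z_0|^{5/3}$ and $|z_0+in\de|\ge\frac12|z_0|^{3/2}$. In all cases the last inequality in~\eqref{rough} follows. It implies $|\arg z_n|\le\pi/2+2\arcsin\frac14<3\pi/4$ and $\de^{3/2}\le|z_n|\le2t_n$. So $z_n\in S$.

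For $n=0$, \eqref{ind} is clear. Assume it up to some $n<N$. By~\eqref{jest} and~\eqref{epsdelta},
$$
z_n^+-z_n=i\de+O\big(\de|s_n|+\de\ell(|z_n|)\big)=i\de+O(\de\,t_n^{3/4}),
$$
with constants independent of $r$. For small $r$ the point $z_n^+$ thus satisfies the bound~\eqref{ind} required of $z_{n+1}$, so it lies in $S$, and Lemma~\ref{lem:turn} applies. Since $\de^2\Lambda=O(\de\,t_n^{3/4})$, the point $z_{n+1}$ satisfies this bound too.

The points $z_0+im\de$ lie on a line, at distance $\de$ from their neighbours. If they are ordered by modulus, the first has modulus at least $\de^{3/2}$, and the $l$-th at least $(l-1)\de/2$. So~\eqref{s1} and~\eqref{jest} give
$$
|s_{n+1}|\le\de^{4/5}+O\Big(\de\sum_{m=0}^{n+1}\log\frac1{|z_m|}\Big)
\le t_{n+1}^{4/5}+O(\ell(t_{n+1}))\le t_{n+1}^{3/4}.
$$
This completes the induction.

In case $(b)$ we have $|z|\asymp(n+1)\de$ on the segment $[z_n,z_{n+1}]$. There $j'=O(\Lambda)$ and $j''=O(1/((n+1)\de))$. By Lemma~\ref{lem:turn},
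\begin{align*}
s_{n+1}-s_n&=\eps\sigma(s_n)j'(z_n)+O\big(\de/(n+1)+\de^2\Lambda^2\big),\\
z_{n+1}-z_n&=-\eps\sigma'(s_n)j(z_n)+O(\de^2\Lambda).
\end{align*}
The main terms cancel in the Taylor formula for $J_0=\sigma j$. So $J_0$ changes in one step by $O(\de/(n+1)+\de^2\Lambda^2)$, and the total change is $O(\de\Lambda^2)$. Finally, $J_0(s_0,z_0)=j(0)\sigma(s_0)+O(\de\Lambda)$ by~\eqref{jest}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:mag}}\label{subsec:end}

Fix $r$ as in Lemma~\ref{lem:orbit}. By Lemma~\ref{lem:T}, we can apply Lemma~\ref{lem:super} to the compact set
$$
K=\{|s|\le s_*/2,\ r/4\le|z|\le1/2,\ |\arg z|\le3\pi/4\}.
$$
We get $\mu>0$ and functions $J^\eps$. By~\eqref{rough}, the points $(s_n,z_n)$ of Lemma~\ref{lem:orbit} with $|n|=N-1$ or $|n|=N$ lie in $K$. For solutions with $s_0=0$ define
$$
\mathcal D(z_0)=J^\eps(s_N,z_N)-J^\eps(s_{-N},z_{-N}),\qquad z_0\in2\de^{3/2}+D.
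$$
This function is holomorphic and bounded uniformly in $\de$. Choose $\kappa\in(0,1/2)$ with $(1+\kappa)^2<1+\mu$, and put $u=\de^{1+\kappa}$. We estimate $\mathcal D(2u)-\mathcal D(u)$ in two ways.

\medskip
{\em Upper bound.}
Let $D_0=\{|\zeta-r/2|\le r/6\}\subset D$. If $z_0\in2\de^{3/2}+D_0$, then all points $(s_n,z_n)$ with $|n|\le N$ lie in $K$ by~\eqref{rough}. Hence
$$
|\mathcal D(z_0)|\le2N\exp(-|\eps|^{-1-\mu}).
$$
Let $\varpi$ be the harmonic function on $D\setminus D_0$ equal to 1 on $\partial D_0$ and to 0 on $\partial D$. It does not depend on $\de$. Near the origin, $D$ contains the sector $|\arg\zeta|\le\pi/(2+2\kappa)$, $\zeta\ne0$. Comparing $\varpi$ with $\Re\zeta^{1+\kappa}$ in this sector, we get $\varpi(\zeta)\ge c_1\zeta^{1+\kappa}$ for small $\zeta>0$, with $c_1>0$. The function $\log|\mathcal D|$ is subharmonic. So for $z_0\in\{u,2u\}$ and some $c_2>0$,
$$
\log|\mathcal D(z_0)|\le O(1)-c_2\,\de^{(1+\kappa)^2-1-\mu}.
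$$
The exponent of $\de$ is negative, and therefore
\begin{equation}\label{upper}
\mathcal D(2u)-\mathcal D(u)=o(\de).
\end{equation}

\medskip
{\em Asymptotics.}
On the bidiscs $|s_0|\le\de^{4/5}$, $|z_0\mp i\de|\le\de/4$ define the holomorphic functions
$$
J^\pm(s_0,z_0)=J^\eps(s_{\pm(N-1)},z_{\pm(N-1)}).
$$
By~\eqref{J0} and Lemma~\ref{lem:super}, $J^\pm(s,z)=j(0)\sigma(s)+O(\de\Lambda^2)$. On the bidiscs of half the radii, the Cauchy inequalities give
\begin{equation}\label{dJ}
\partial_sJ^\pm=j(0)\sigma'(0)+o(1),\qquad \partial_zJ^\pm=O(\Lambda^2).
\end{equation}
Now let $s_0=0$ and $z_0\in\{u,2u\}$. By Lemma~\ref{lem:turn} and~\eqref{jest},
$$
z_{\pm1}=\pm i\de+O(u),\qquad
s_{\pm1}=\pm\tfrac12\eps\sigma(0)\big(j'(z_0)+j'(\pm i\de)\big)+o(\de)=O(\de\Lambda).
$$
These points lie in the smaller bidiscs, and
$$
\mathcal D(z_0)=J^+(s_1,z_1)-J^-(s_{-1},z_{-1}).
$$
Since $u\Lambda^2=o(\de)$, relations~\eqref{dJ}, \eqref{jlog} and~\eqref{epsdelta} yield
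$$
\mathcal D(2u)-\mathcal D(u)=\eps j(0)\sigma'(0)\sigma(0)\big(j'(2u)-j'(u)\big)+o(\de)=i\de\log2+o(\de).
$$
This contradicts~\eqref{upper}, and Theorem~\ref{th:mag} is proved. \qed

\subsection{Fields of higher degree}

Polynomial fields of degree $d$ arise from metabelian Carnot groups of rank 2 and step $d+2$, cf.~\cite{BLP}. In each degree $d\ge2$, Theorem~\ref{th:mag} covers an explicit Zariski open set of fields.

\begin{corollary}
Let $d=\deg B\ge2$, and let the leading form $B_d$ have a simple linear factor not proportional to $x_1\pm ix_2$. Then the conclusion of Theorem~\ref{th:mag} holds.
\end{corollary}

\begin{proof}
Let the factor vanish on a vector $\xi\ne0$; then $\xi_1^2+\xi_2^2\ne0$. The curve $Z$ has a smooth branch $x=t\xi+O(1)$, $t\to\infty$. On it $\nabla B=t^{d-1}\nabla B_d(\xi)+O(t^{d-2})$, and $\nabla B_d(\xi)$ is a nonzero multiple of $\xi^\perp$. So $\Gamma$ is unbounded on this branch, and~\eqref{cond} holds.
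\end{proof}

\section{Integrability on co-adjoint orbits}\label{sec:orbits}

\begin{theorem}\label{th:orbits}
Let $O\subset L^*$ be a co-adjoint orbit.
\begin{itemize}
\item[$(1)$]
If $\dim O\le2$, or if $h_6=h_8$ and $h_7=0$ on $O$, then system~\eqref{vert} is Liouville integrable on $O$ with polynomial integrals.
\item[$(2)$]
For every other orbit:
\begin{itemize}
\item[$(2.1)$]
each real-analytic or real-meromorphic integral on a connected open subset of $O$ that meets $\{H=0\}$ is functionally dependent on $H$;
\item[$(2.2)$]
for each $\rho>0$, every rational integral on $O\cap\{H=\rho^2/2\}$ is constant.
\end{itemize}
\end{itemize}
Thus the orbits in $(1)$ are exactly those on which~\eqref{vert} is Liouville integrable by functions real-analytic on all of $O$.
\end{theorem}

\begin{proof}
$(1)$ These cases are known, see~\cite{BBKM,KVL,LS}. For $\dim O\le2$ no integral besides $H$ is needed. If $h_6=h_8$ and $h_7=0$, then $h_1h_5-h_2h_4+h_3^2/2$ is an integral of~\eqref{vert}. On a 4-dimensional orbit it depends on $x$, so it is independent of $H$.

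\medskip
$(2.1)$ By Proposition~\ref{prop:orbits}, $B$ has one of the forms~\eqref{forms}, with $a\ne b$ in the first one. The coefficient of $dB\wedge d\Gamma$ is $16ab(b-a)x_1x_2$ in the first case and $-8a^2b\,x_1$ in the second. It does not vanish identically on the complex conic $Z$. We apply Theorem~\ref{th:mag} to the complexification of the integral near a point with $v=0$. The identity $dF\wedge dH=0$ then extends to the whole connected set.

\medskip
$(2.2)$ On the complexified level $v_1^2+v_2^2=\rho^2$ introduce the variables
$$
\xi=x_1,\qquad \zeta=x_1-ix_2,\qquad p=v_2-A(\xi,\zeta),\qquad A=\int_0^\xi B\,d\xi,
$$
where $B$ is written as a polynomial in $\xi,\zeta$. Then $\dot p=-A_\zeta\dot\zeta$. For large $v_2$ take the branch $v_1=iv_2(1-\rho^2/v_2^2)^{1/2}$. An integral $F$ satisfies
\begin{equation}\label{rat}
F_\xi+f\,(F_\zeta-A_\zeta F_p)=0,\qquad
f=\frac{\dot\zeta}{\dot\xi}=1-\Big(1-\frac{\rho^2}{(p+A)^2}\Big)^{-1/2}.
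\end{equation}
Give $\xi,\zeta,p$ the weights $1,k,3$, where $k=1$ for the first form in~\eqref{forms} and $k=2$ for the second. The part of $B$ of highest weight is, respectively,
$$
B^0=a\xi^2-b(\xi-\zeta)^2\qquad\text{or}\qquad B^0=a\xi^2+ib\zeta .
$$
In both cases $B^0(\xi,1)$ is a quadratic polynomial with two distinct roots. Put $A^0=\int_0^\xi B^0d\xi$.

Suppose that $F$ is rational and nonconstant. Expanding at infinity along the weighted dilations, we get $F=\sum_{n\le m}F_n$, where $F_n\in\CC(\xi,\zeta,p)$ is homogeneous of weight $n$. After subtracting a constant, we may assume that $F_m$ is nonconstant. The second term in~\eqref{rat} lowers the weight by at least $6+k$. So the terms of weight $m-1$ give $\partial_\xi F_m=0$, and those of weight $m-6-k$ give
$$
\partial_\xi F_{m-5-k}=\frac{\rho^2}2\big(\partial_pF_m\,\partial_\zeta-\partial_\zeta F_m\,\partial_p\big)\frac1{p+A^0}.
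$$
The left side has no residues in $\xi$. Let $\xi_l(\zeta,p)$, $l=1,2,3$, be the roots of the cubic $p+A^0$. The residue of $1/(p+A^0)$ at $\xi_l$ is $1/\beta_l$, where $\beta_l=B^0(\xi_l,\zeta)$. Hence $dF_m\wedge d\beta_l=0$ for all $l$, and so $d\beta_l\wedge d\beta_{l'}=0$. The functions $\beta_l$ all have weight 2. Contracting with the Euler field, we see that their ratios are constant.

Now put $\zeta=1$ and let $p\to-A^0(\xi_*,1)$, where $\xi_*$ is a root of $B^0(\xi,1)$. The limit cubic has the double root $\xi_*$ and one simple root. So two of the $\beta_l$ tend to zero and the third does not. This contradicts the constancy of the ratios.
\end{proof}

\section{Algebra of integrals of $\vH$}\label{sec:alg}

A polynomial $F(x,v)$ with $dF\wedge dH=0$ is independent of $x$ and invariant under rotations of $v$. So on the orbits of Theorem~\ref{th:orbits}\,(2), every polynomial integral is a polynomial in $H$.

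\subsection{Polynomial integrals on $L^*$}

For degrees up to 3, the next statement is due to Sachkov~\cite{S}. Its proof needs non-integrability on generic orbits only.

\begin{theorem}\label{th:poly}
The algebra of polynomial integrals of system~\eqref{vert} on $L^*$ is $\R[H,h_6,h_7,h_8,C]$.
\end{theorem}

\begin{proof}
Let $P$ be a polynomial integral. Express $h_3$ through $C$. For some $n$, the product $\Delta^nP$ becomes a polynomial in $h_1,h_2,h_4,h_5$ and $h_6,h_7,h_8,C$. For generic values of the last four variables, the first four are coordinates on an orbit of Theorem~\ref{th:orbits}\,(2). Hence $\Delta^nP=Q(H,h_6,h_7,h_8,C)$ for a polynomial $Q$. Take the least $n$ for which such a representation exists.

Suppose $n>0$. Where $\Delta=0$ and $h_6\ne0$, we have $C=(h_5h_6-h_4h_7)^2/h_6$. So $H$ and $C$ take arbitrary complex values there, for any such $h_6,h_7,h_8$. Thus $Q$ vanishes on $\{\Delta=0\}\subset\CC^5$. The polynomial $\Delta$ is irreducible, so it divides $Q$. This contradicts the minimality of $n$.
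\end{proof}

\subsection{Closed trajectories}

For a polynomial $q=\sum q_im_i$ of degree at most 2 on the plane, put $\alpha_q=\sum q_i\alpha_i$ and $y_q=\sum q_ix_i$, with sums over $i=3,\dots,8$. Then $d\alpha_q=q\,dx_1\wedge dx_2$, and $\dot y_q=\alpha_q(v)$ by~\eqref{ext}.

Let $Y$ be a Killing field of the plane. The form $\iota_Y(B\,dx_1\wedge dx_2)$ equals $\alpha_{YB}+df_Y$, where $f_Y$ is polynomial in $x$ and linear in $\psi$. Its value on $v$ is $-\frac d{dt}\langle Y,v\rangle$. So we have the Noether integrals
\begin{equation}\label{noether}
I_Y=\langle Y,v\rangle+y_{YB}+f_Y .
\end{equation}
In particular, $\oint\alpha_{YB}=0$ over each closed trajectory of~\eqref{mag}. The next lemma will exclude further integrals that involve the $y_q$.

\begin{lemma}\label{lem:closed}
Let $B=ax_1^2+bx_2^2+c$ in some Cartesian coordinates, with $a>b>0>c$. Let $q^\rho\in\spann(1,x_1^2,x_2^2)$ tend to $q$ as $\rho\to+0$. If $\oint\alpha_{q^\rho}=0$ over all closed trajectories of speed $\rho$, for all small $\rho$, then $q=0$.
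\end{lemma}

\begin{proof}
Write $q=q_0+q_1x_1^2+q_2x_2^2$. By~\eqref{drift} and the implicit function theorem, $R_\rho$ has a fixed point $x=O(\rho)$. The corresponding closed curve, magnified by $1/\rho$, tends to a circle of radius $1/|c|$. So $\rho^{-2}\oint\alpha_{q^\rho}\to\pm\pi q_0/c^2$, and $q_0=0$.

Next we find figure-eight trajectories near the vertex $(d,0)$ of the ellipse $B=0$, where $d=\sqrt{-c/a}$. Put $\rho=\eps^2$, $x=(d+\eps\xi,\eps\eta)$ and $\gamma=2ad$. In the time $\eps t$,
$$
\dot\xi=\cos\theta,\qquad\dot\eta=\sin\theta,\qquad\dot\theta=\gamma\xi+\eps(a\xi^2+b\eta^2).
$$
This system is reversible under $(\xi,\eta,\theta)\mapsto(\xi,-\eta,\pi-\theta)$. So a solution that meets the line $\{\eta=0,\ \theta=\pi/2\}$ twice is periodic.

For $\eps=0$ we have a pendulum with the integral $k=\gamma\xi^2/2-\sin\theta$. Start on the line with $\xi>0$ and $0\le k<1$. Then $\theta$ increases to a value in $[\pi,3\pi/2)$ and returns to $\pi/2$ transversally. The value of $\eta$ at the return is positive for $k=0$. It tends to $-\infty$ as $k\to1$, because the time spent near $\theta=3\pi/2$ tends to infinity. Fix $k_1<1$ for which this value is negative. By the intermediate value theorem, for each small $\eps$ some initial point with $k\in[0,k_1]$ returns with $\eta=0$. Along a sequence $\eps\to0$, these periodic solutions converge to a periodic solution of the limit system. On the latter
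$$
\gamma\oint\frac{\xi^2}2\,d\eta=\oint(\sin\theta+k)\,d\eta=\oint\sin^2\theta\,dt>0 .
$$

Since $x_1$ is a multiple of $\partial_1B$, we may replace $q^\rho$ by $q^\rho-q^\rho(d,0)x_1/d$ without changing its integrals. The new polynomial vanishes at the vertex and equals $\eps(q_1d\,\xi+o(1))$ for bounded $\xi,\eta$. Hence
$$
0=\eps^{-3}\oint\alpha_{q^\rho}\to q_1d\oint\frac{\xi^2}2\,d\eta ,
$$
and $q_1=0$. A vertex on the other axis gives $q_2=0$ in the same way.
\end{proof}

\subsection{Analytic integrals on $T^*G$}

\begin{theorem}\label{th:ten}
Let $\mathcal U\subset T^*G$ be a connected open set that meets the zero section. The maximal number of functionally independent real-analytic integrals of $\vH$ on $\mathcal U$ is $10$. The maximal number of such integrals in involution is $7$.
\end{theorem}

\begin{proof}
Both numbers are attained by the integrals of~\cite{S}. We prove the upper bounds.

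Let $I_1,I_2,I_3$ be the integrals~\eqref{noether} for a basis of Killing fields, and put
$$
\Omega=dH\wedge d\psi_3\wedge\dots\wedge d\psi_8\wedge dI_1\wedge dI_2\wedge dI_3 .
$$
The values of $\psi$ for which $B$ is as in Lemma~\ref{lem:closed} form a nonempty open set. For them, the polynomials $YB$ fill $\spann(x_1,x_2,x_1x_2)$, in the coordinates of that lemma. In particular, $\Omega\not\equiv0$.

\medskip
{\em Polynomial integrals.}
Let $F$ be an integral that is polynomial in the coordinates of Subsec.~\ref{subsec:coord}. Fix $\psi$ in the open set above, and fix the values of $I_1,I_2,I_3$. Then $F$ becomes a polynomial in $x$, $v$ and in the three variables $y^0,y^1,y^2$, equal to $y_q$ for $q=1,x_1^2,x_2^2$.

The derivations $\partial/\partial y^l$ commute with the flow. If $F$ depends on the $y^l$, then some derivative of $F$, possibly of order zero, is an integral of degree exactly one in them:
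$$
c_0y^0+c_1y^1+c_2y^2+f(x,v).
$$
Its coefficients $c_l(x,v)$ are polynomial integrals of~\eqref{mag}. So they are polynomials in $H$, not all zero. Evaluate them at $H=\rho^2/2$, and divide $c_0+c_1x_1^2+c_2x_2^2$ by a suitable power of $\rho$. We obtain $q^\rho\to q\ne0$ with $\oint\alpha_{q^\rho}=0$ over all closed trajectories of speed $\rho$. This contradicts Lemma~\ref{lem:closed}.

Thus $F$ does not depend on the $y^l$, and so it is a polynomial in $H$ once $\psi$ and $I_1,I_2,I_3$ are fixed. Therefore $dF\wedge\Omega=0$ on an open set, and hence everywhere.

\medskip
{\em Analytic integrals.}
After a left translation, $\mathcal U$ contains the origin of our coordinates. Give $x$ the weight 1 and $v$ the weight 4. For $i\ge3$, give $x_i$ the weight $2+\deg m_i$ and $\psi_i$ the weight $3-\deg m_i$. All these weights are positive, and $\vH$ raises the weight by 3. So each homogeneous component of the Taylor series of an analytic integral $F$ is a polynomial integral. It follows that $dF\wedge\Omega=0$ near the origin, and thus on $\mathcal U$. This proves the bound 10.

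At a generic point, the differentials of all analytic integrals lie in the 10-dimensional space spanned by $dH$, $d\psi_i$, $dI_l$. We have $\{\psi_i,\psi_{i'}\}=0$, while the matrix $\{\psi_i,I_l\}=\pm\partial I_l/\partial x_i$ has rank 3. So the Poisson bracket has rank at least 6 on this space. Its isotropic subspaces have dimension at most $10-3=7$.
\end{proof}

The same count excludes noncommutative integrability by analytic functions on $\mathcal U$: a coisotropic span of differentials would contain an isotropic subspace of dimension 8.

\section{Conclusion}\label{sec:concl}

The following questions remain open.
\begin{enumerate}
\item
Does Theorem~\ref{th:orbits}\,(2.2) hold for real-analytic integrals on each single level $H=\mathrm{const}>0$?
\item
Does each such level, on each orbit of Theorem~\ref{th:orbits}\,(2), contain a compact invariant set of positive topological entropy?
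\item
For real polynomials $B$ of degree greater than 2, can condition~\eqref{cond} be replaced by the absence of a continuous Euclidean symmetry?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{S}
Yu.~L. Sachkov, Sub-Riemannian geodesics on the free Carnot group with the growth vector $(2,3,5,8)$, arXiv:1404.7752 (2014).

\bibitem{BBKM}
I.~A. Bizyaev, A.~V. Borisov, A.~A. Kilin, I.~S. Mamaev, Integrability and nonintegrability of sub-Riemannian geodesic flows on Carnot groups, {\em Regul. Chaotic Dyn.} 21 (2016), 759--774.

\bibitem{KVL}
B. Kruglikov, A. Vollmer, G. Lukes-Gerakopoulos, On integrability of certain rank 2 sub-Riemannian structures, {\em Regul. Chaotic Dyn.} 22 (2017), 502--519; arXiv:1507.03082.

\bibitem{LS}
L.~V. Lokutsievskiy, Yu.~L. Sachkov, Liouville integrability of sub-Riemannian problems on Carnot groups of step 4 or greater, {\em Sb. Math.} 209 (2018), 672--713.

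\bibitem{Kr}
M. Kruskal, Asymptotic theory of Hamiltonian and other systems with all solutions nearly periodic, {\em J. Math. Phys.} 3 (1962), 806--828.

\bibitem{CET}
J.~R. Cary, D.~F. Escande, J.~L. Tennyson, Adiabatic-invariant change due to separatrix crossing, {\em Phys. Rev. A} 34 (1986), 4256--4275.

\bibitem{N2}
A.~I. Neishtadt, On the change in the adiabatic invariant on crossing a separatrix in systems with two degrees of freedom, {\em J. Appl. Math. Mech.} 51 (1987), 586--592.

\bibitem{GL}
V.~G. Gelfreich, V.~F. Lazutkin, Splitting of separatrices: perturbation theory and exponential smallness, {\em Russian Math. Surveys} 56 (2001), 499--558.

\bibitem{BLP}
A. Bravo-Doddoli, E. Le Donne, N. Paddeu, Symplectic reduction of the sub-Riemannian geodesic flow for metabelian nilpotent groups, arXiv:2211.05846.

\bibitem{Z}
N.~T. Zung, Convergence versus integrability in Birkhoff normal form, {\em Ann. of Math.} 161 (2005), 141--156.

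\bibitem{N1}
A.~I. Neishtadt, The separation of motions in systems with rapidly rotating phase, {\em J. Appl. Math. Mech.} 48 (1984), 133--139.

\bibitem{GV}
V. Gelfreich, A. Vieiro, On exponentially accurate approximation of a near the identity map by an autonomous flow, arXiv:2411.03188.

\bibitem{PM}
R. P\'erez-Marco, Convergence or generic divergence of the Birkhoff normal form, {\em Ann. of Math.} 157 (2003), 557--574.

\end{thebibliography}

\end{document}
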